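# Sharp Entrywise Radii of Convexity and Attraction for Spike Deconvolution via Variable Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable-projection objective of multi-snapshot spike deconvolution is considered, and the accuracy to which each spike must be initialized is determined. Let $B$ be the bandwidth and $\Delta$ the minimum separation. Let $M=\min(K,\kappa^2)$, where $K$ is the number of spikes and $\kappa$ is the dynamic range defined by Kalra, Ferreira Da Costa and Lee. For the ideal low-pass point spread function (PSF), the largest box from which gradient descent always converges is shown to have half-width $B^{-1}M^{-(2+o(1))/(\pi B\Delta)}$, up to constants, where $o(1)\to0$ as $B\Delta\to\infty$. A box of constant size therefore exists exactly when $B\Delta\gtrsim\log M$. For equal amplitudes, the largest box of convexity is shown to have half this exponent. Gradient descent can thus lose a spike, without noise, when started at distance $\delta/B$ inside a box of strong convexity of half-width about $\sqrt\delta/B$. The convexity result and the convergence guarantee are extended to smooth power spectral densities, with exponents set by the density at the band edge.

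## 1 Introduction

### 1.1 Problem Formulation

We use the model of Kalra, Ferreira Da Costa and Lee [1], without noise. Spikes at $\tau_1,\dots,\tau_K\in\mathbb R/T\mathbb Z$, at mutual distance at least $\Delta\le T$, are blurred by a real PSF $g$. They are observed over $L$ snapshots at the frequencies $f_i=(2i-N-1)/(2T)$, $i\in[N]$:
$$
\mathbf Y=\mathbf A_\tau\mathbf X,\qquad [\mathbf A_\gamma]_{i,k}=\hat g(f_i)e^{-\mathsf j2\pi f_i\gamma_k},\qquad \mathbf X\in\mathbb C^{K\times L}.
$$
The bandwidth is $B=N/T$. Let $\mathbf P_\gamma^\perp$ project onto the orthogonal complement of the range of $\mathbf A_\gamma$. The objective and the algorithm are
$$
\ell(\gamma)=\frac1{2L}\|\mathbf P^\perp_\gamma\mathbf Y\|_{\rm F}^2,\qquad \gamma^{t+1}=\gamma^t-\alpha\nabla\ell(\gamma^t).
$$
Write $r_{\min}>0$ and $r_{\max}$ for the extreme row norms of $\mathbf X$, and set
$$
\kappa=\|\mathbf X\|/r_{\min},\qquad \varkappa=r_{\max}/r_{\min},\qquad M=\min(K,\kappa^2).
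$$

Call the PSF *flat* if $|\hat g|$ is constant on the band, as for the Dirac and ideal low-pass PSFs. In this case, Theorems 1 and 6 of [1] assume $B\Delta\gtrsim\kappa^2$. They give strong convexity and convergence on a Euclidean ball of radius of order $\kappa^{-2}/B$. A single snapshot has $\kappa^2\ge K$, so the required separation grows linearly in $K$. The largest box inside that ball then has half-width $O(K^{-3/2}/B)$.

Guarantees for initializers such as ESPRIT bound the error of each spike. We therefore ask how far the results of [1] can be improved on the boxes
$$
\mathcal Q(\varrho)=\{\gamma:\|\gamma-\tau\|_\infty\le\varrho/B\}.
$$

### 1.2 Related Work

Variable projection is due to Golub and Pereyra [2]. The closest work to ours is [1]. Its Hessian estimate uses only the entrywise distance, while its convergence proof needs a Euclidean ball. It leaves open how the region of convergence compares with the basin of convexity.

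Traonmilin et al. [3] bound strong basins of attraction from both sides for the joint problem in locations and amplitudes, under a restricted isometry assumption. Michelena et al. [4] certify radii of convexity for general separable models. Gabet et al. [5] treat a preconditioned method in a weighted Euclidean norm.

Ferreira Da Costa and Chi [6] obtain an entrywise basin independent of $K$ for preconditioned descent, with a separation that grows with the dynamic range. Their argument needs an absolutely integrable autocorrelation, which excludes spectra that jump at the band edge. Gradient-MUSIC [7] succeeds at constant separation for every $K$. The failure found below therefore belongs to the algorithm and not to the data.

Our hard configurations are sparse versions of the sequence $\pm(i-\frac14)$, which goes back to Levinson and shows that Kadec's theorem is sharp [8]. Power-law bounds for interpolation on perturbed grids appear in [9]. Conjugation by a weight follows Combes and Thomas [10], and the unweighted estimate we start from is that of Montgomery and Vaughan [11].

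### 1.3 Contributions

1. **Entrywise radius of convexity.** We determine its exponent, including the leading constant, for smooth power spectral densities (Theorems 1 and 2).
2. **Convergence of gradient descent.** We prove convergence from a box of half-width $cM^{-O(1/(B\Delta))}/B$, at constant separation and for arbitrary amplitudes (Theorem 3).
3. **A matching counterexample.** For the flat PSF we construct instances on which gradient descent permanently loses a spike. They match the leading constant of the exponent in Theorem 3 (Theorem 4).

### 1.4 Mathematical Notation

We write $|\cdot|$ for the Euclidean norm of a row vector and $\|\cdot\|$ for the spectral norm of a matrix. A tolerance $\theta\in(0,1)$ is fixed. The positive constants $c,C,C_0$, and those in $O(\cdot)$, depend only on $\theta$ and on the profile $\mathsf p$ defined in Section 2. The constant $C_0$ is chosen last.

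### 1.5 Organization of the paper

Section 2 states the results. Section 3 develops the weighted estimates, and Section 4 proves the theorems. Section 5 discusses what remains open. The appendices contain two classical inequalities and the remaining proofs.

## 2 Main Results

Assume that the even profile $\mathsf p(f)=|\hat g(Bf)|^2$ is $C^2$ on $[-\frac12,\frac12]$ and that $\mathsf p(\frac12)>0$. Let $E_g$ and $E_{g'}$ be the integrals of $|\hat g(f)|^2$ and $4\pi^2f^2|\hat g(f)|^2$ over $[-B/2,B/2]$. Define
$$
\beta=\frac{|\hat g(B/2)|^2}{\pi\Delta E_g},\qquad \chi=\frac{\pi^2B^2E_g}{E_{g'}}\ge1,\qquad \beta_\star=\max(1,\chi-1)\,\beta .
$$
For the flat PSF, $\beta=1/(\pi B\Delta)$, $\chi=3$ and $\beta_\star=2\beta$.

Let $\nu=L^{-1}r_{\max}^2\sum_i4\pi^2f_i^2|\hat g(f_i)|^2$. This is the curvature of the objective for the strongest spike alone, whose stable step sizes are $\alpha\le2/\nu$. **All results assume $B\Delta\ge C_0$.**

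### 2.1 Entrywise Radius of Convexity

**Theorem 1 (Convexity on a box).** Every instance satisfies $\nabla^2\ell\succeq c\,\nu\varkappa^{-2}\mathbf I$ on $\mathcal Q(c\,\varkappa^{-1}M^{-(1+\theta)\beta})$.

**Theorem 2 (Sharpness).** Let $M_0^\beta\ge C_0$. For all large $N$ there is a single-snapshot instance with unit amplitudes, separation at least $\Delta$ and $K=\kappa^2\le M_0$, whose Hessian is not positive definite at some point of $\mathcal Q(M_0^{-(1-\theta)\beta})$.

The proofs are in Section 4.2.

### 2.2 Entrywise Radius of Attraction

**Theorem 3 (Convergence from a box).** For every instance, every $0<\alpha\le c/\nu$ and every $\gamma^0\in\mathcal Q(cM^{-(1+\theta)\beta_\star})$,
$$
\|\gamma^t-\tau\|_\infty\le CM^{(1+\theta)\beta_\star}\,(1-c\,\alpha\nu\varkappa^{-2})^t\,\|\gamma^0-\tau\|_\infty .
$$

**Theorem 4 (Loss of a spike).** Let the PSF be flat and $M_0^\beta\ge C_0$. For all large $N$ there are

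- a single-snapshot instance with positive amplitudes, separation at least $\Delta$, $K\le\kappa^2\le M_0$ and $\varkappa\le M_0^{\theta\beta}$,
- one of its spikes $\tau_\circ$, and
- a nonempty open subset of $\mathcal Q(M_0^{-2(1-\theta)\beta})$,

with the following property. For every $\gamma^0$ in this subset and every $0<\alpha\le2/\nu$, all coordinates of $\gamma^t$ eventually stay at distance at least $5/(4B)$ from $\tau_\circ$.

The proofs are in Sections 4.3 and 4.4. Together they give the following.

**Corollary 5.** Let $\varrho_\star$ be the supremum of the $\varrho$ with this property: on every flat instance with separation at least $\Delta$ and $M\le M_0$, some step size in $(0,2/\nu]$ gives convergence to $\tau$ from all of $\mathcal Q(\varrho)$. Then
$$
c\,M_0^{-\frac{2(1+\theta)}{\pi B\Delta}}\le\varrho_\star\le M_0^{-\frac{2(1-\theta)}{\pi B\Delta}},
$$
where the upper bound holds once $M_0^\beta\ge C_0$. In particular, $\varrho_\star$ stays bounded away from zero if and only if $\log M_0/(B\Delta)$ stays bounded.

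**Interpretation.** For the flat PSF, the ball of radius $\kappa^{-2}/B$ in [1] can be enlarged to a box of half-width about $\kappa^{-4/(\pi B\Delta)}/B$, and no further. The separation $B\Delta\gtrsim\kappa^2$ can be lowered to a constant, but a box of constant size needs $B\Delta\gtrsim\log M$.

By Theorem 1, the instance of Theorem 4 is strongly convex on $\mathcal Q(cM_0^{-(1+2\theta)\beta})$. Its failing initializations lie at roughly the square of this radius.

The mechanism is as follows. Far from a misplaced spike, the residual is a sinusoid at the band-edge frequency, decaying like the inverse distance. The fitted amplitudes of the other spikes react at once and can reinforce this sinusoid from scale to scale, with total gain $M^\beta$. During descent the fitted locations react too, which for the flat PSF raises the largest gain to $M^{2\beta}$.

## 3 Key Technical Lemmas about Weighted Conditioning of Structured Matrices

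### 3.1 The Residual Function

Rescale time so that $B=1$ and $T=N\ge\Delta$. Normalize the columns $\mathbf a(\gamma_k)$ of $\mathbf A_\gamma$ and drop the factor $1/L$. These changes preserve $\alpha\nu$. Then $\mathbf a(y)^{\mathsf H}\mathbf a(y')=\phi(y-y')$, where $\phi$ is real and even and $\phi(0)=1$. Also $s:=-\phi''(0)=\pi^2/\chi+O(1/N)$ and $\nu=sr_{\max}^2$. Put
$$
b=\pi\Delta\beta=\frac{\mathsf p(1/2)}{\int\mathsf p},\qquad h(y)=\frac b{N\sin(\pi y/N)},\qquad d(y)=\operatorname{dist}(y,N\mathbb Z).
$$
Thus $b/(\pi d)\le|h|\le b/(2d)$ and $|h'|\le C/d^2$. Appendix A shows that, for $l\le4$, $d(y)\ge10$ and $|y'|\le4$,
$$
\phi^{(l)}(y+y')=\pi^l\sin\!\big(\pi(y+y')+\tfrac{l\pi}2\big)\,h(y)+O(d(y)^{-2}).\tag{1}
$$

Let $x_k$ and $\hat x_k$ be the rows of $\mathbf X$ and $\hat{\mathbf X}=\mathbf A_\gamma^\dagger\mathbf Y$. Define
$$
e_k=\gamma_k-\tau_k,\qquad u_k=\hat x_k-x_k,\qquad w_k=e_kx_k,\qquad z_k=(u_k,w_k).
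$$
We always have $\|e\|_\infty\le2$ below. The residual function is $R(y)=\mathbf a(y)^{\mathsf H}\mathbf P_\gamma^\perp\mathbf Y=\sum_kR_k(y)$, where
$$
R_k(y)=x_k\phi(y-\tau_k)-\hat x_k\phi(y-\gamma_k)=w_k\int_0^1\phi'(y-\tau_k-\varsigma e_k)\,d\varsigma-u_k\phi(y-\gamma_k).\tag{2}
$$
By (1), $|R_k^{(l)}(y)|\le C|z_k|/d(y-\tau_k)$ when $l\le2$ and $d(y-\tau_k)\ge10$.

Put $v_k=R'(\gamma_k)$, and mark the next iterate by $+$. The normal equations and the envelope theorem give
$$
R(\gamma_k)=0,\qquad e_k^+=e_k+\alpha\operatorname{Re}\langle\hat x_k,v_k\rangle.\tag{3}
$$

Let $\mathbf A'_\gamma$ have columns $\mathbf a'(\gamma_k)$. Expanding the sine in (1) and using Fact A.1 gives
$$
[\mathbf A_\gamma,\mathbf A'_\gamma]^{\mathsf H}[\mathbf A_\gamma,\mathbf A'_\gamma]=\operatorname{diag}(\mathbf I,s\mathbf I)+O(1/\Delta)\tag{4}
$$
in spectral norm. Since $\hat{\mathbf X}-\mathbf X=-\mathbf A_\gamma^\dagger\big(\int_0^1\mathbf A'_{\tau+\varsigma e}d\varsigma\big)\operatorname{diag}(e)\mathbf X$, it follows that
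$$
\|\hat{\mathbf X}-\mathbf X\|\le C\|e\|_\infty\|\mathbf X\|,\qquad \sum_k|u_k|^2\le C\sum_k|w_k|^2.\tag{5}
$$

### 3.2 Weights Centered at a Point

Take a set of spikes and a center. The center is either one of these spikes or an *empty* point at distance at least $\Delta$ from all of them. Translate it to $\tau_0=0$. List the other points as $\tau_1,\dots,\tau_{\bar n}\in(-N/2,N/2]$ with $d_j=|\tau_j|$ nondecreasing, so that $d_j\ge j\Delta/2$. For even $N$, a change of representative flips the signs of $x_j,u_j,w_j,v_j$ together, which affects no estimate.

For a parameter $a\in[\frac12,2\chi]$ and $j\ge1$, define
$$
h_j=|h(\tau_j)|,\quad \lambda_0=1,\quad \lambda_j=(1+ah_j)\lambda_{j-1},\quad \omega_0=1/a,\quad \omega_j=h_j\lambda_{j-1}.
$$
In this section, sequences carry the norm $\|z\|^2=\sum_j\omega_j|z_j|^2$ and its inner product. At an empty center we set $z_0=0$. Since $h_j\le b/(\pi d_j)+C/N$ and $\bar n\le N/\Delta$,
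$$
\sum_j\omega_j=\lambda_{\bar n}/a\le C(\bar n+1)^{2a\beta}.\tag{6}
$$

**Lemma 6.** All weights satisfy $\omega_j\le C$. The matrices
$$
E_{jk}=h(\tau_j-\tau_k)\mathbf 1_{j\ne k}+h(\tau_k)\mathbf 1_{k>j},\qquad E'_{jk}=d(\tau_j-\tau_k)^{-2}\mathbf 1_{j\ne k}
$$
have weighted operator norm at most $C/\Delta$.

The proof is in Appendix B. The lemma lets us replace the interaction between spikes by a one-way interaction, from outer points to inner ones.

For any sequence $z=(u,w)$, put $p=\pi w$ and
$$
R_z(y)=\sum_k\big[w_k\phi'(y-\tau_k)-u_k\phi(y-\tau_k)\big],
$$
$$
q_k(y)=p_k\cos\pi(y-\tau_k)-u_k\sin\pi(y-\tau_k),\qquad F_j=-\sum_{k>j}h(\tau_k)q_k .
$$
For a sinusoid $F$ of this frequency, let $|F|^2=|F(y)|^2+\pi^{-2}|F'(y)|^2$. This does not depend on $y$.

We have $F_{j-1}=F_j-h(\tau_j)q_j$ and $F_{\bar n}=0$. Summation by parts therefore gives
$$
a\|F\|^2=\sum_{j\ge1}\lambda_{j-1}\big(|F_{j-1}|^2-|F_j|^2\big)\le2\sum_{j\ge1}\omega_j|\operatorname{Re}\langle F_j,q_j\rangle|+\frac C\Delta\|q\|^2.\tag{7}
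$$
In particular $\|F\|\le C\|q\|$, and this holds for any Hilbert-space-valued sequence $q$.

**Lemma 7.** Let $|y_j|,|y_j'|\le2$.

(i) For $l\le4$, the matrix $[\phi^{(l)}(\tau_j+y_j-\tau_k-y_k')]$ has weighted norm at most $C$.

(ii) For $l\le1$ there is a sequence $\epsilon$ with $\|\epsilon\|\le C\|z\|/\Delta$ such that
$$
R_z^{(l)}(\tau_j+y_j)=w_j\phi^{(l+1)}(y_j)-u_j\phi^{(l)}(y_j)+F_j^{(l)}(\tau_j+y_j)+\epsilon_j .
$$

(iii) Let $z$ come from a point $\gamma$ with $|e_j|\le\eta\le1$ on the set, and let $\sum_k$ run over the set. For $l\le2$, the sequence $\sum_kR_k^{(l)}(\gamma_j)-R_z^{(l)}(\tau_j)$ has norm at most $C\eta\|z\|$. In $C^1[-2,2]$ we also have $R_z=O(\|z\|)$ and $\sum_kR_k-R_z=O(\eta\|z\|)$.

*Proof.* By definition, $\sum_{k\ne j}h(\tau_j-\tau_k)q_k=F_j+(Eq)_j$. Together with (1) and Lemma 6, this proves (ii). With (7), it shows that $[h(\tau_j-\tau_k)\mathbf 1_{j\ne k}]$ is bounded. Expanding the sine in (1) multiplies this matrix by bounded diagonal matrices, which proves (i).

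For (iii), use (2) and the fundamental theorem of calculus. Each difference of kernels is an average of matrices from (i), multiplied on the left or right by a diagonal matrix of norm at most $\eta$. The statements on $[-2,2]$ use the row $j=0$. ∎

### 3.3 Coercivity and Amplification

The two thresholds on $a$ in the next lemma produce the exponents $\beta$ and $\beta_\star$.

**Lemma 8.** Suppose that $(R_z(\tau_j),R_z'(\tau_j))=(0,v_j)+\zeta_j$ at every spike of the set, for some sequences $v$ and $\zeta$.

(i) If $a\ge1+\theta$, then $\|z\|+\|v\|\le C(\|w\|+\|\zeta\|)$.

(ii) If also $a\ge\chi-1+\theta$, then $\operatorname{Re}\langle w,v\rangle\le-c\|w\|^2+C\|\zeta\|^2$.

*Proof.* If the center is empty, omit the index $0$ from all norms. This only decreases the left side of (7).

Put $U_j=F_j(\tau_j)$, $V_j=F_j'(\tau_j)/\pi$ and $\varepsilon=\|\zeta\|+\|z\|/\Delta$. Lemma 7(ii) gives
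$$
\|u-U\|+\|v-\pi(V-p/\chi)\|\le C\varepsilon .
$$
Moreover $\langle F_j,q_j\rangle=\langle U_j,p_j\rangle-\langle V_j,u_j\rangle$ and $\|V\|\le C\|z\|$. Hence (7) becomes
$$
a\big(\|U\|^2+\|V\|^2\big)\le2\|U\|\,\|p-V\|+C\varepsilon\|z\|.\tag{8}
$$

For (i), use $2\|U\|\|V\|\le\|U\|^2+\|V\|^2$ to get $(a-1)\|U\|^2\le2\|U\|\|p\|+C\varepsilon\|z\|$. Thus $\|z\|\le C(\|w\|+\varepsilon)$, and the term $\|z\|/\Delta$ can be absorbed. Finally, $\|v\|\le C(\|z\|+\varepsilon)$.

For (ii), use $2\|U\|\|p-V\|\le a\|U\|^2+\|p-V\|^2/a$ in (8). This gives
$$
-C\varepsilon\|z\|\le\|p-V\|^2-a^2\|V\|^2=\frac{2a}{a+1}\|p\|^2-2a\operatorname{Re}\langle p,V\rangle-(a^2-1)\Big\|V-\frac p{a+1}\Big\|^2 .
$$
Dropping the last term, we obtain
$$
\operatorname{Re}\langle w,v\rangle\le-\Big(\frac1\chi-\frac1{a+1}\Big)\|p\|^2+C\varepsilon\|z\| .
$$
Part (i) and Young's inequality finish the proof. ∎

The next lemma shows that two shifted half-lattices attain these thresholds.

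**Lemma 9.** Let $m\in[\Delta+1,\Delta+3]$ be an even integer and let $N\ge8mn$.

(a) On $\{0\}\cup\{\pm(mi-\frac14):i\in[n]\}$, let $w_j=-\operatorname{sgn}(\tau_j)/(\pi\sqrt2)$. Choose $u$ so that $R_z$ vanishes at all these points. Then $|1+u_0|\ge cn^{(1-\theta)\beta}$.

(b) Let the PSF be flat. On $\mathcal A=\{\pm(mi+\frac14):i\in[n]\}$, choose $z$ so that $\cos\pi y+R_z(y)$ and its derivative vanish on $\mathcal A$. Then there is a real $G$ with $|G|\ge cn^{2(1-\theta)\beta}$ such that
$$
\cos\pi y+R_z(y)=G\big(\cos\pi y+O(1/\Delta)\big)\quad\text{in }C^1[-2,2].
$$

*Proof.* By (4), $z$ exists and is unique in both cases. Hence it is real and, by reflection, $u$ is even and $w$ is odd.

Center the weights at $0$, with $\tau_{2i-1}=-\tau_{2i}>0$. Let $a_0=1$ in case (a) and $a_0=2$ in case (b), and take $a=(1-\theta/2)a_0$. Each $F_{2i}$ is even, so $\cos\pi y+F_{2i}(y)=G_i\cos\pi y$, where
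$$
G_n=1,\qquad G_{i-1}-G_i=-2h_{2i}\,q_{2i-1}(0).
$$
Since $|F_{2i-1}-F_{2i}|\le C|z_{2i}|/\Delta$, Lemma 7(ii) gives the following values, up to errors of weighted norm $C\|z\|/\Delta$.

| Case | $u_{2i-1}$ | $p_{2i-1}$ | $q_{2i-1}(0)$ |
|---|---|---|---|
| (a) | $(G_i-1)/\sqrt2$ | $-1/\sqrt2$ | $(p_{2i-1}-u_{2i-1})/\sqrt2=-G_i/2$ |
| (b) | $G_i/\sqrt2$ | $-3G_i/\sqrt2$ | $(p_{2i-1}+u_{2i-1})/\sqrt2=-G_i$ |

In case (a) we also have $u_0=G_0-1+O(\|z\|/\Delta)$. Put $\Sigma=\sum_i\omega_{2i-1}G_i^2$. Mirror points have comparable weights, so absorbing the errors gives
$$
\|z\|^2\le C(\Sigma+G_0^2+\lambda_{2n}).
$$

The table also gives $G_{i-1}=G_i+h_{2i}(a_0G_i+\epsilon_i)$ with $\sum_i\omega_{2i-1}\epsilon_i^2\le C\|z\|^2/\Delta^2$. Use $G_{i-1}^2\ge G_i^2+2G_i(G_{i-1}-G_i)$ and $\lambda_{2i}=(1+ah_{2i})^2\lambda_{2i-2}$ to obtain
$$
\lambda_{2i-2}G_{i-1}^2-\lambda_{2i}G_i^2\ge\omega_{2i-1}\big(\tfrac\theta2G_i^2+2G_i\epsilon_i\big).
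$$
Summing over $i$ yields
$$
G_0^2\ge\lambda_{2n}+\tfrac\theta2\Sigma-\tfrac C\Delta(\Sigma+G_0^2+\lambda_{2n}).
$$
Hence $\|z\|\le C|G_0|$ and
$$
G_0^2\ge c\lambda_{2n}\ge cn^{2ab/(\pi m)}\ge cn^{2(1-\theta)a_0\beta}.
$$
Both claims now follow from Lemma 7(ii) at $j=0$, with $G=G_0$. ∎

## 4 Proof of Main Results

We assume $\theta\le1/20$ and prove the theorems with $\theta$ replaced by a fixed multiple of itself. This is equivalent to the stated form.

### 4.1 Localization around Each Spike

Let $Q=\lceil\kappa^{2+\theta}\rceil$. Let $\mathcal S_k$ consist of spike $k$ and its $Q$ neighbors on each side, or of all spikes if $K\le2Q+1$. Write $\|\cdot\|_k$ for the weighted norm on $\mathcal S_k$ centered at $\tau_k$. By (6), each of these norms has total weight at most $\Lambda^2$, where
$$
\Lambda=C\min(K,2Q+1)^{a\beta}\le CM^{(1+\theta)a\beta}.
$$

**Lemma 10.** Let $a\ge1+\theta$, $\|e\|_\infty\le c$ and $\mathcal E=r_{\min}\|e\|_\infty/\Delta$. For every $k$,
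$$
\|z\|_k+\|v\|_k+\|(R''(\gamma_j))_j\|_k\le C(\|w\|_k+\mathcal E).
$$
If also $a\ge\chi-1+\theta$, then $\operatorname{Re}\langle w,v\rangle_k\le-c\|w\|_k^2+C\mathcal E^2$.

*Proof.* We first bound $W=\sum_{k'\notin\mathcal S_k}R_{k'}$, which is zero if $K\le2Q+1$. Let $j$ be an $i$th neighbor of $k$, with $0\le i\le Q$. By (1), (2) and the spectral bound in (5), for $l\le2$,
$$
|W^{(l)}(\gamma_j)|^2\le C\|e\|_\infty^2\|\mathbf X\|^2\sum_{k'\notin\mathcal S_k}d(\tau_j-\tau_{k'})^{-2}\le\frac{C\kappa^2\mathcal E^2}{Q+1-i}.
$$
The neighbors with $i\le Q/2$ have total weight at most $\Lambda^2$. Each of the others has weight at most $C\Lambda^2/Q$. Therefore
$$
\|(W^{(l)}(\gamma_j))_j\|_k^2\le C\mathcal E^2\kappa^2Q^{2a\beta-1}\log(2Q)\le C\mathcal E^2,
$$
because $\kappa^2\le Q^{2/(2+\theta)}$ and $\beta=b/(\pi\Delta)$ is small.

By (3) and Lemma 7(iii), Lemma 8 now applies with $\|\zeta\|_k\le C(\|e\|_\infty\|z\|_k+\mathcal E)$. The first of these terms is absorbed. The bound on $R''$ follows from Lemma 7(i) and (iii). ∎

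### 4.2 Proof of Theorem 1 and Theorem 2

The Hessian of $\ell$ is the Schur complement of the Hessian of the joint least-squares loss. Thus, for $y\in\mathbb R^K$,
$$
y^{\mathsf T}\nabla^2\ell\,y=\min_{\boldsymbol\Upsilon}\Big\{\|\mathbf A_\gamma\boldsymbol\Upsilon+\mathbf A'_\gamma\operatorname{diag}(y)\hat{\mathbf X}\|_{\rm F}^2-\operatorname{Re}\sum_k\big(2y_k\langle\Upsilon_k,v_k\rangle+y_k^2\langle\hat x_k,R''(\gamma_k)\rangle\big)\Big\}.\tag{9}
$$

*Theorem 1.* Take $a=1+\theta$. The center has weight $1/a$, so Lemma 10 gives
$$
|u_k|+|v_k|+|R''(\gamma_k)|\le C\Lambda r_{\max}\|e\|_\infty .
$$
By (4), the right side of (9) is at least
$$
\sum_ky_k^2\big(c|\hat x_k|^2-C|v_k|^2-|\hat x_k||R''(\gamma_k)|\big).
$$
This is at least $cr_{\min}^2\sum_ky_k^2$ once $\Lambda\varkappa\|e\|_\infty$ is below a small constant. ∎

*Theorem 2.* Put unit amplitudes on the points of Lemma 9(a), with $n=\lfloor(M_0-1)/2\rfloor$. Let $\bar z=(\bar u,\bar w)$ be the sequence from that lemma. Consider $e=\sigma\bar w$ for small real $\sigma$, so that $w=\sigma\bar w$.

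Use weights centered at $0$ with $a=1+\theta$. By Lemma 7(iii), the sequence $R_z(\tau_j)$ has norm at most $C|\sigma|\|z\|$. Apply Lemma 8(i), with the derivative values taken as $v$, first to $z$ and then to $z-\sigma\bar z$. This gives $\|z\|\le C|\sigma|n^{(1+\theta)\beta}$ and
$$
\hat x_0=1+\sigma\bar u_0+O(\sigma^2n^{(1+\theta)\beta}).
$$

At $\sigma=-2/\bar u_0=O(n^{-(1-\theta)\beta})$ the error is $O(n^{-(1-3\theta)\beta})$, so the real number $\hat x_0$ is negative. It therefore vanishes at an intermediate $\sigma$. At that point, choosing $\boldsymbol\Upsilon=0$ in (9) shows that $\partial^2\ell/\partial\gamma_0^2\le0$. ∎

### 4.3 Proof of Theorem 3

Take $a=(1+\theta)\max(1,\chi-1)$ and $\mathcal V(e)=\max_k\|e\|_k$. Then
$$
c\|e\|_\infty\le\mathcal V(e)\le\Lambda\|e\|_\infty .
$$
Suppose $\mathcal V(e)$ is below a small constant. Lemma 10, centered at each spike, gives $|\hat x_j|\le2r_{\max}$ for all $j$. Squaring (3) and using Lemma 10 again,
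$$
\begin{aligned}
\|e^+\|_k^2&\le\|e\|_k^2+2\alpha\operatorname{Re}\langle w,v\rangle_k+2\alpha\|e\|_\infty\|u\|_k\|v\|_k+4\alpha^2r_{\max}^2\|v\|_k^2\\
&\le\|e\|_k^2-c\alpha\|w\|_k^2+C\alpha\mathcal E^2\\
&\le(1-c\alpha r_{\min}^2)\|e\|_k^2+C\alpha r_{\min}^2\mathcal V(e)^2/\Delta^2 .
\end{aligned}
$$
For $\Delta\ge C_0$ this gives $\mathcal V(e^+)\le(1-c\alpha r_{\min}^2)\mathcal V(e)$. The hypothesis on $\gamma^0$ makes $\mathcal V$ small initially, and the theorem follows by induction. ∎

### 4.4 Proof of Theorem 4

Distant spikes with tiny initial errors generate a prescribed signal as they converge. The array of Lemma 9(b) amplifies this signal, which carries one estimate into a sidelobe.

A unit spike at $\frac14$, with location error $y$ and exposed to the field $A\cos(\pi\,\cdot)$, has velocity
$$
\mathcal F(y,A)=\Psi\,\partial_y\Psi,\qquad \Psi=\frac{\sin\pi y}{\pi y}+A\cos\pi\big(y+\tfrac14\big).
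$$
The next lemma, proved in Appendix C, supplies the signal.

**Lemma 11.** There are absolute constants $\epsilon_0,T_0>0$ and a real polynomial $\Pi(x)=\sum_{i=1}^Jc_ix^i$ with $\Pi(1)=0$ such that the following holds. Let $0<\alpha\le\epsilon_0$, $|y_0|\le\epsilon_0$ and $A_t=\Pi(\exp(-\alpha t))$. Suppose that
$$
|y_{t+1}-y_t-\alpha\mathcal F(y_t,A_t)|\le\alpha\epsilon_0\quad\text{for all }t<t_1 .
$$
Then $y_{t_1}\in[-\frac14,\frac74]$, and $y_{t_1}\ge\frac54$ if $\alpha t_1\ge T_0$.

**The instance.** Set
$$
n=\lfloor M_0^{1/(1+4\theta)}\rfloor,\qquad \Gamma=n^{2\beta},\qquad \xi=\Gamma^{-3\theta},\qquad \epsilon=\Gamma^{-\theta}+\Delta^{-1},\qquad N\ge n^3 .
$$
For large $C_0$, the number $\Gamma$ is large, $\xi\le\epsilon$ are small, and $n^{-\theta/2}\le\Gamma^{-3}$. Let $D$ be the least even integer above $\xi^{-1}\log n$. Since $\log n=\frac\pi2\Delta\log\Gamma$, we have $m\le D\le n$. The spikes are as follows.

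| Role | Locations | Amplitude |
|---|---|---|
| target $\circ$ | $1/4$ | $1$ |
| amplifier | $\mathcal A$ from Lemma 9(b) | $r=\Gamma^{5\theta}$ |
| drivers $\mathcal D_i$, $i\in[J]$ | $Dj$ with $n^{1+2\theta}\le j\le n^{1+3\theta}$ and $j\equiv i\pmod J$ | $\sqrt{i/s}$ |
| anchor $*$ | $N/2$ | $\Gamma^{6\theta}$ |

The anchor only serves to limit the step size. It makes $\alpha\le2/\nu$ imply $\alpha\le\xi$ and $\alpha r^2\le\Gamma^{-2\theta}$. We have $K\le2n^{1+3\theta}$ and $\varkappa\le2\Gamma^{6\theta}\le M_0^{13\theta\beta}$, so $K\le\kappa^2\le K\varkappa^2\le M_0$.

In this proof, $\|\cdot\|_k$ denotes the weighted norm on $\mathcal A$ with $a=2(1+\theta)$. Its center $k$ is a point of $\mathcal A$ or the empty point $0$. By (6), the total weight is at most $C\Gamma^{2+2\theta}$.

Let $\bar z$ be the sequence of Lemma 9(b) divided by $G$. Lemmas 7, 8 and 9 give
$$
c\Gamma^{1-\theta}\le|G|\le C\Gamma^{1+\theta},\qquad \|\bar z\|_k\le C\Gamma^{2\theta}.\tag{10}
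$$
Put $\delta=1/(\xi|G|)$. Then $\delta\le C\Gamma^{-1+4\theta}\le\xi$ and $\xi^2\delta\ge\Gamma^{-2}$. The sums $\sigma_i=\pi\sum_{k\in\mathcal D_i}h(\tau_k)$ lie between $c\xi$ and $C\xi$.

Initialize each driver $k\in\mathcal D_i$ with $w_k=-c_i/(G\sigma_i)$, and every other spike at its true location. The initial error is at most $C\delta<M_0^{-2(1-9\theta)\beta}$.

**Induction.** We show that the following hold at every iteration $t$:

- (H1) $|w_k+c_i\exp(-i\alpha t)/(G\sigma_i)|\le C_1\xi\delta$ for $k\in\mathcal D_i$.
- (H2) $\|w-A_t\bar w\|_k\le C_2\epsilon$ for all centers $k$.
- (H3) $e_\circ\in[-\frac14,\frac74]$ and $|e_*|\le\frac14$.

We choose $C_1$, then $C_2$, and then $C_0$ so large that $C_1\xi\le1$ and $C_2\epsilon\le1$. Since $A_0=0$, the hypotheses and the bound $|e_\circ|\le\epsilon_0$ hold at $t=0$ on a neighborhood of the chosen initialization. Assume the hypotheses hold up to iteration $t$.

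*Step 1: Negligible interactions.* By (10) and (H2), amplifier spikes have $|w_j|\le C\Gamma^{2\theta}$, and hence $|e_j|\le C\xi$. Every spike has $|w_j|\le\Gamma$, so (5) gives $\sum_j|z_j|^2\le CK\Gamma^2$.

By Cauchy–Schwarz, the contribution of the amplifier and target to $R$ and $R'$ at a driver is at most
$$
C\Gamma\sqrt{Kn}/n^{1+2\theta}\le C\Gamma^{-2}.
$$
The interaction between the anchor and all other spikes is at most $C\Gamma K/N\le C\Gamma^{-2}$. Both quantities are $O(\xi^2\delta)$.

*Step 2: The drivers.* By (H1), drivers have $|w_k|+|e_k|\le C\delta$. The inverse distances from one driver to the others sum to at most $C\log n/D\le C\xi$. Also $R_k(\gamma_k)=-u_k+O(\delta^2)$. Hence $R(\gamma_k)=0$ gives, with maxima over the drivers,
$$
\max|u_k|\le C\xi(\delta+\max|u_k|).
$$
So $u_k=O(\xi\delta)$, and then $v_k=-sw_k+O(\xi\delta)$. By (3),
$$
w_k^+=(1-i\alpha)w_k+O(\alpha\xi\delta)\qquad(k\in\mathcal D_i),
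$$
with a constant independent of $C_1$. Since $\exp(-i\alpha)=1-i\alpha+O(\alpha\xi)$, (H1) persists if $C_1$ is large.

Now let $|y|\le2mn$. For a driver $k$ we have $\tau_k\in2\mathbb Z$ and $mn/\tau_k\le\xi$. Thus (1) and (2) give
$$
R_k(y)=-\pi h(\tau_k)\big(w_k\cos\pi y+O(\xi\delta)\big).
$$
Summing and using (H1),
$$
\sum_{\text{drivers}}R_k(y)=G^{-1}\big(A_t\cos\pi y+O(\xi)\big).\tag{11}
$$
The same estimates hold for the first derivative.

*Step 3: The amplifier.* Put $\tilde z=z-A_t\bar z$ on $\mathcal A$. Combine (3), (11), Lemma 7(iii) and the definition of $\bar z$. They show that $\tilde z$ satisfies the hypothesis of Lemma 8, with the actual $v$ and with
$$
\|\zeta\|_k\le C\big(\xi\|\tilde z\|_k+\xi\Gamma^{2\theta}+(1+|\hat x_\circ|)/\Delta\big).
$$
The last term is the contribution of the target. It uses $\omega_j\le C$ and $\sum_{j\in\mathcal A}\tau_j^{-2}\le C/\Delta^2$.

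The same ingredients and Lemma 9(b) give
$$
R(y)-R_\circ(y)=A_t\cos\pi y+O(\|\tilde z\|_0+\epsilon)\quad\text{in }C^1[-2,2].\tag{12}
$$
Since $R(\gamma_\circ)=0$, this implies $|\hat x_\circ|\le C(1+\|\tilde z\|_0)$. Lemma 8(i) at the center $0$ now gives $\|\tilde z\|_0\le C$, after absorbing the terms with a factor $\xi$ or $1/\Delta$. Thus $|\hat x_\circ|\le C$. For every center it follows that
$$
\|\zeta\|_k\le C\epsilon,\qquad \|\tilde z\|_k+\|v\|_k\le C(\|\tilde w\|_k+\epsilon).\tag{13}
$$

On $\mathcal A$ the update is $w_j^+=w_j+\alpha r^2(1+u_j/r)v_j$. Here $|u_j|/r\le C\xi$, and $|A_{t+1}-A_t|\le C\alpha$. Therefore $\tilde w^+=\tilde w+\alpha r^2(v+O(\epsilon))$ in each norm. By Lemma 8(ii), (13) and the smallness of $\alpha r^2$,
$$
\|\tilde w^+\|_k^2\le(1-c\alpha r^2)\|\tilde w\|_k^2+C\alpha r^2\epsilon^2 .
$$
These constants do not depend on $C_2$, so (H2) persists if $C_2$ is large.

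*Step 4: The target.* By (13) and (H2), the error in (12) is $O(\epsilon)$. Also $\phi(y)=\sin(\pi y)/(\pi y)+O(N^{-2})$ in $C^1[-2,2]$. Hence $\hat x_\circ=\Psi+O(\epsilon)$ and $v_\circ=\partial_y\Psi+O(\epsilon)$, evaluated at $(e_\circ,A_t)$. This gives
$$
e_\circ^+=e_\circ+\alpha\big(\mathcal F(e_\circ,A_t)+O(\epsilon)\big).
$$
Lemma 11 yields the first half of (H3) at iteration $t+1$.

*Step 5: The anchor.* Let $\psi(y)=-\phi(y)\phi'(y)/(sy)$. By Step 1,
$$
e_*^+=(1-\alpha\nu\psi(e_*))e_*+O(\alpha\nu\Gamma^{-2}).
$$
The function $\phi(y)$ is an average of $\cos2\pi fy$ over frequencies $|f|\le\frac12$. For $|y|\le\frac14$ this gives $\frac12\le\phi(y)\le1-cy^2$ and $\frac12\le-\phi'(y)/(sy)\le1$.

Since $\alpha\nu\le2$, the factor $|1-\alpha\nu\psi(e_*)|$ is at most $1$. It is at most $1-c\alpha\nu$ when $\frac18\le|e_*|\le\frac14$. In either range $|e_*^+|\le\frac14$, which completes the induction.

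By Lemma 11, $e_\circ\in[\frac54,\frac74]$ whenever $\alpha t\ge T_0$. Every other estimate stays within $\frac14$ of its own spike. From then on, no estimate comes closer than $\frac54$ to the target. ∎

## 5 Discussion

The discussion in [1] asks how far the region of convergence extends beyond the basin of convexity. Measured spike by spike, it can be the smaller of the two. Descent with a small step keeps invariant a Euclidean ball of convexity centered at the minimizer, but it need not keep a box invariant. Theorems 1 and 4 show that the loss can be polynomial in the number of spikes, although the Gram matrix (4) is almost perfectly conditioned along the whole trajectory.

The obstruction requires $\log M$ to exceed a constant multiple of $B\Delta$. Below that, Theorem 3 shows that a fixed fraction of the Rayleigh length per spike suffices, whatever the amplitudes.

Several questions are not settled here. Theorem 4 is proved only for the flat PSF, because Lemma 11 uses the shape of its main lobe. We therefore do not claim that $\beta_\star$ is sharp for other PSFs. We also do not know whether failure occurs with exactly equal amplitudes. The positive results are for noiseless data, and the exponents are determined to leading order in $1/(B\Delta)$.

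## Appendix A: Prior Art and the Far Field of the Kernel

**Fact A.1** ([11, Theorem 1]). If real numbers $y_j$ are $\delta$-separated modulo $1$, the matrix $[\csc\pi(y_j-y_k)\mathbf 1_{j\ne k}]$ has spectral norm at most $1/\delta$. In particular, $\|[h(\tau_j-\tau_k)\mathbf 1_{j\ne k}]\|\le b/\Delta$.

**Fact A.2** (Hilbert's inequality, [12, Theorem 315]). The matrix $[1/(j+k)]_{j,k\ge1}$ has spectral norm at most $\pi$.

*Proof of (1).* Let $\varphi(f)=(\mathsf j2\pi f)^l\mathsf p(f)$. Summation by parts gives
$$
2\mathsf j\sin\frac{\pi y}N\sum_i\varphi(f_i)e^{\mathsf j2\pi f_iy}=\varphi(f_N)e^{\mathsf j\pi y}-\varphi(f_1)e^{-\mathsf j\pi y}-\sum_{i<N}\big(\varphi(f_{i+1})-\varphi(f_i)\big)e^{\mathsf j\pi(f_i+f_{i+1})y}.
$$
The differences in the last sum have size and total variation $O(1/N)$. The partial sums of the exponentials are $O(N/d(y))$. By Abel summation, the last sum is $O(1/d(y))$.

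The boundary terms equal $2\mathsf j\pi^l\mathsf p(\frac12)\sin(\pi y+l\pi/2)+O(1/N)$. Dividing by $2\mathsf j\sin(\pi y/N)$ and by $\sum_i\mathsf p(f_i)=N\int\mathsf p+O(1)$ proves (1) for $y'=0$. The general case follows from $|h'|\le C/d^2$. ∎

## Appendix B: Proof of Lemma 6

Let $1\le j<k$ and $d_{jk}=d(\tau_j-\tau_k)\ge\max(\Delta,d_k-d_j)$. Concavity of the sine, and separation on each side of the center, give
$$
\max\Big(1,\frac{2d_k}{\pi d_j}\Big)\le\frac{h_j}{h_k}\le\frac{d_k}{d_j},\qquad 0\le\log\frac{\lambda_{k-1}}{\lambda_{j-1}}\le\frac C{d_j}+\frac C\Delta\log\frac{d_k}{d_j}.\tag{14}
$$
Thus $c\le\omega_j/\omega_k\le d_k/d_j$ and $c/d_k\le\omega_k\le C$.

The weighted norm of $E$ is the spectral norm of $\tilde E_{jk}=(\omega_j/\omega_k)^{1/2}E_{jk}$, and likewise for $E'$. We claim that
$$
|\tilde E_{jk}-h(\tau_j-\tau_k)|+|\tilde E_{kj}-h(\tau_k-\tau_j)|\le\frac C{d_k},\qquad \tilde E'_{jk}+\tilde E'_{kj}\le\frac C{d_{jk}^2}+\frac C{d_k}.
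$$

If $d_k\le2d_j$, then (14) gives $|(\omega_j/\omega_k)^{\pm1/2}-1|\le Cd_{jk}/d_k$. The claim follows from $|h|\le C/d$.

If $d_k>2d_j$, then $d_{jk}\ge d_k/2$ and
$$
|E_{jk}|=|h(\tau_j-\tau_k)-h(-\tau_k)|\le Cd_j/d_k^2.
$$
The claim then follows from $c\le\omega_j/\omega_k\le d_k/d_j$.

Now $1/d_k\le4/(\Delta(j+k))$, and $[d_{jk}^{-2}]$ has row sums $O(\Delta^{-2})$. Facts A.1 and A.2 therefore bound the blocks with $j,k\ge1$ by $C/\Delta$.

Finally, $E_{0k}=0$ because $h$ is odd. The entries $\tilde E_{k0}$, $\tilde E'_{k0}$ and $\tilde E'_{0k}$ are $O(1/d_k)$. The row and column of index $0$ thus have Euclidean norm $O(1/\Delta)$. ∎

## Appendix C: Proof of Lemma 11

Let $S(y)=\sin(\pi y)/(\pi y)$ and $H(y)=\cos\pi(y+\frac14)$. Their Wronskian is
$$
SH'-S'H=-\frac1y\Big(\frac1{\sqrt2}-S(y)H(y)\Big),
$$
with value $-\pi/\sqrt2$ at $y=0$. For $0<y\le1$ we have $0\le S<1$ and $H<1/\sqrt2$. For $y>1$ we have $|S|<1/\pi$. So the Wronskian has no zero on $[0,\infty)$.

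For each $y\ge0$, the line $\{(S+AH,S'+AH'):A\in\mathbb R\}$ therefore misses the origin. Such a line meets the open first or third quadrant. Hence $\mathcal F(y,A)>0$ for some $A$.

By compactness, $[0,\frac32]$ splits into finitely many closed intervals, on each of which one value of $A$ makes $\mathcal F$ positive. A piecewise constant control thus steers $\dot y=\mathcal F(y,A)$ monotonically from $0$ to $\frac32$ in a finite time $T_0$. Set the control to zero afterwards.

Approximate this control in $L^1$ by a continuous one that has the same bound and vanishes at $0$ and on $[T_0,\infty)$. After the substitution $x=\exp(-\text{time})$, it is continuous on $[0,1]$ and zero at both ends. Its Bernstein polynomials converge uniformly and also vanish at both ends. Let $\Pi$ be one of them.

Take both approximations accurate enough, and then $\epsilon_0$ small enough. By Gronwall's inequality, the perturbed Euler sequence $y_t$ stays within $\frac18$ of the ideal trajectory, up to and including the first $t$ with $\alpha t\ge T_0$.

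From then on, $|A_t|$ is at most the error of the Bernstein approximation. Since $\mathcal F(\frac54,0)>0>\mathcal F(\frac74,0)$, the increments point inward near both ends of $[\frac54,\frac74]$. They have size $O(\alpha)$, so the sequence never leaves this interval. ∎
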